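# On the Consistency and Asymptotic Exactness of the Empirical Likelihood ABC Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood ABC posterior of Chaudhuri, Ghosh, Nott and Pham is known to be consistent when the model is correct and the number $m$ of simulated summaries diverges slowly enough. We allow the data to come from outside the model, and $m$ to be fixed or to grow at any speed. For summaries admitting a saddlepoint approximation, we show that the posterior sampled by the algorithm concentrates at the same point as the exact posterior if and only if $\limsup n^{-1}\log m\le I_*$. Here $I_*$ is the smallest large deviation rate of the observed summary under the model. Above this threshold we identify a non-degenerate limit. Strictly below it, the posterior merges in total variation with the exact posterior and satisfies a Bernstein–von Mises theorem. For correct models, where $I_*=0$, total variation exactness is obtained by appending one artificial summary. This last result holds with fixed $m$ and requires neither a saddlepoint approximation nor asymptotic normality.

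## 1. Introduction

Approximate Bayesian computation (ABC) replaces the evaluation of a likelihood by a comparison of observed and simulated summary statistics (Beaumont et al., 2002). The comparison can be made through a kernel, through a normal working model as in the synthetic likelihood (Wood, 2010; Price et al., 2018), or through an empirical likelihood. The empirical likelihood method of Mengersen et al. (2013) needs analytic estimating equations. Chaudhuri et al. (2018, 2020) removed this requirement by reweighting $m$ simulated summaries so that their mean matches the observed one; see also Chaudhuri et al. (2024). The resulting *abcEl* posterior combines the geometric mean of the weights with an estimate of entropy.

The main theorem of Chaudhuri et al. (2020) is posterior consistency. It assumes that the model is correct, that $m\to\infty$, and that the largest of the $m$ simulation errors is negligible. The proof shows that the empirical likelihood vanishes, with high probability, away from the true parameter. A Bernstein–von Mises theorem is left open there. That article also reports that, for a possibly mis-specified model, the empirical likelihood was zero at most parameter values. We know of no asymptotic theory for the method in this situation.

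More is known for other methods. For correct models, see Frazier et al. (2018) and Li and Fearnhead (2018). Under mis-specification, rejection ABC with the usual tolerances concentrates at a point which depends on the chosen distance, and has a non-normal shape (Frazier et al., 2020). The synthetic likelihood posterior generally concentrates elsewhere and can be multimodal (Frazier et al., 2021). Neither need agree with the exact posterior given the summaries.

In this article we compute the expected abcEl likelihood in the region where the empirical likelihood is usually zero. It equals the true likelihood of the observed summary times a factor which varies slowly with the parameter. This gives a necessary and sufficient condition for consistency, whether or not the model is correct (Theorem 1). It also shows that a mis-specified model makes the method asymptotically exact (Theorem 2). The same effect can be produced deliberately in a correct model (Theorem 3).

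Several ideas come from earlier work. Ghosh and Chaudhuri (2019) showed, for one biased constraint, that empirical likelihood places an exceptional weight on one extreme observation. Limit shapes of random convex hulls go back at least to Fisher (1969), and their connection with large deviation rates to Dyer et al. (1992). Hayakawa et al. (2023) bound the probability that such a hull contains a given point. Our treatment of the entropy estimator uses the standard local Poisson approximation (Penrose and Yukich, 2003).

Section 2 defines the posteriors and Section 3 states the results. Section 4 gives examples, and Section 5 discusses their scope. All proofs of the lemmas and theorems are in the Appendix.

## 2. ABC Empirical Likelihood Posterior

Let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior, and let the prior density $\pi$ be continuous and positive on $\Theta$. A data set of size $n$ simulated at $\theta$ has a summary $G\in\mathbb R^r$ with density $f_n(\cdot\mid\theta)$. The observed summary is $y_n$, and the exact posterior is $\Pi_n(d\theta)\propto f_n(y_n\mid\theta)\pi(\theta)d\theta$.

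At each $\theta$, let $G_1,\dots,G_m$ be i.i.d. copies of $G$, independent of $y_n$, where $m=m(n)$ is non-random. Put
$$
L(\theta)=\max\Big\{m\Big(\prod_{i=1}^m w_i\Big)^{1/m}:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_iG_i=y_n\Big\}\in[0,1],
$$
with $L=0$ when the constraints are infeasible.

Fix an integer $k\ge1$ and real weights $\nu_1,\dots,\nu_k$ with sum one. For points $x_1,\dots,x_N\in\mathbb R^r$, let $\rho_{j,i}$ be the distance from $x_i$ to its $j$th nearest neighbour, and set
$$
W(x_1,\dots,x_N)=\exp\Big\{\frac1N\sum_{i=1}^N\sum_{j=1}^k\nu_j\log(N\rho_{j,i}^r)\Big\}.
$$
Up to a non-random factor, this is the exponential of the weighted Kozachenko–Leonenko entropy estimator (Berrett et al., 2019). It is translation invariant and homogeneous of degree $r$. Hence, up to a factor free of $\theta$, the abcEl likelihood and its expectation over the simulations are
$$
\ell_n(\theta)=L(\theta)\,W(\sqrt nG_1,\dots,\sqrt nG_m),\qquad \bar\ell_n(\theta)=E\{\ell_n(\theta)\mid y_n\}.
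$$
They define two posteriors,
$$
\hat\Pi_n(d\theta)\propto\ell_n(\theta)\pi(\theta)d\theta,\qquad \bar\Pi_n(d\theta)\propto\bar\ell_n(\theta)\pi(\theta)d\theta .
$$

The first is the object in the theorem of Chaudhuri et al. (2020). It uses one realisation of the simulations at every $\theta$, and we allow any jointly measurable coupling across $\theta$. The second is the target of the Metropolis–Hastings algorithm which simulates afresh at each proposal (Andrieu and Roberts, 2009), so it is the distribution sampled in practice.

Writing $\nu_-=\sum_j\max(-\nu_j,0)$, we assume throughout that
$$
m\ge\max(r+1,\ k+2,\ 9\nu_-+2).
$$

## 3. Properties of the ABC Empirical Likelihood Posterior

Limits are taken as $n\to\infty$. "With high probability" means with probability tending to one, and $\|\cdot\|$ is the total variation norm.

### 3.1 Posterior Consistency

Our assumptions are as follows.

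**(A1)** (Saddlepoint approximation) The summary lies in an open convex set $U\subset\mathbb R^r$, and uniformly on compact subsets of $\Theta\times U$,
$$
f_n(x\mid\theta)=n^{r/2}a(\theta,x)e^{-nI(\theta,x)}\{1+o(1)\}.
$$
Here $a$ is positive and continuous. The function $I\ge0$ is $C^2$, is convex in $x$, and has compact level sets in $\Theta\times U$. For each $\theta$, $I(\theta,\cdot)$ vanishes at a point $\mu(\theta)$, where its Hessian $\Sigma(\theta)^{-1}$ is positive definite. We put $I=\infty$ off $U$.

**(A2)** (Tails) For large $n$, uniformly in $\theta$, we have $f_n\le Cn^{r/2}$ and each moment of $G$ is bounded. For each $M$ there is a compact $K\subset U$ with $\sup_\theta P(G\notin K)\le e^{-Mn}$ for large $n$.

**(A3)** (Identifiability) $y_n\to y_o\in U$ in probability, and $I(\cdot,y_o)$ has a unique minimiser $\theta_*$. We write $I_*=I(\theta_*,y_o)$.

Assumptions (A1) and (A2) concern only the simulator, and are checked for means and quantiles in Section 4. Nothing beyond (A3) is assumed about the data. If they come from the model at $\theta_o$, then $\theta_*=\theta_o$ and $I_*=0$. If no $\mu(\theta)$ equals $y_o$, then $I_*>0$.

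The likelihood behaves in two ways, according to how $\log m$ compares with
$$
s_n(\theta)=nI(\theta,y_n).
$$
In the next two lemmas (A1) and (A2) hold, and $y_n\to y_o\in U$ is non-random. The first treats the case in which the simulations surround $y_n$. For $c\in(0,\infty]$, define
$$
t_c(\theta)=\sup\Big\{t\in[0,1):\ I\Big(\theta,\frac{y_o-t\mu(\theta)}{1-t}\Big)<c\Big\},\qquad \sup\emptyset=0 .
$$
By convexity, $t_c(\theta)>0$ if and only if $I(\theta,y_o)<c$.

**Lemma 1.** *(a) If $n^{-1}\log m\to c\in(0,\infty]$, then $\ell_n(\theta)\to C_0\{\det\Sigma(\theta)\}^{1/2}t_c(\theta)$ in mean for each $\theta$, where $C_0>0$ depends only on $r$ and $\nu$.*

*(b) If $\theta_n\in\Theta$ and $s=s_n(\theta_n)$ satisfies $me^{-s}(1+s)^{-r/2}\to\infty$, then $\ell_n(\theta_n)\ge n^{-2}$ with high probability.*

The second lemma is the main step. In its setting $\ell_n=0$ with high probability, but the expectation of $\ell_n$ still carries the true likelihood.

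**Lemma 2.** *Let $\theta_n\to\theta$, $s=s_n(\theta_n)\to\infty$, $s^{-1}\log m\to\gamma<1$ and $v_n=(n/s)^{1/2}\{y_n-\mu(\theta_n)\}\to v$. Suppose $m$ is constant or tends to infinity. Then*
$$
\bar\ell_n(\theta_n)=\{\kappa+o(1)\}\,\frac{m(\log m)^{(r-1)/2}}{n^{r/2}s^{\alpha}}\,f_n(y_n\mid\theta_n),\qquad \alpha=r+\frac12-\frac{r+2}{2m}>0,
$$
*where $\kappa\in(0,\infty)$ depends on the sequences only through $\theta$, $y_o$, $v$, $\gamma$ and $\lim m$.*

The reason is that the likeliest way to achieve feasibility is for exactly one simulation to fall just beyond $y_n$. The probability of this event is proportional to the density at $y_n$.

We call a posterior *consistent* if it converges weakly to $\delta_{\theta_*}$ in probability.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) $\bar\Pi_n$ is consistent if and only if*
$$
\limsup_{n\to\infty}n^{-1}\log m\le I_*.\tag{1}
$$
*Under (1), for every non-empty relatively open $O\subset\Theta$, both $n^{-1}\log\bar\Pi_n(O)$ and $n^{-1}\log\Pi_n(O)$ converge in probability to $I_*-\inf_{\theta\in O}I(\theta,y_o)$.*

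*(b) Suppose $me^{-s}(1+s)^{-r/2}\to\infty$ in probability, where $s=s_n(\theta_*)$. Then $\hat\Pi_n$ is well defined with high probability, and it is consistent if and only if (1) holds.*

*(c) If $n^{-1}\log m\to c\in(I_*,\infty]$, then both $\bar\Pi_n$ and $\hat\Pi_n$ converge in total variation, in probability, to the distribution with density proportional to*
$$
\pi(\theta)\{\det\Sigma(\theta)\}^{1/2}t_c(\theta).
$$

For a correct model $s_n(\theta_*)=O_p(1)$, so the condition in (b) is just $m\to\infty$. The assumption of Chaudhuri et al. (2020) on the largest simulation error forces $\log m=o(n)$ here. Theorem 1 shows that this range is sharp. For the sampled posterior it also removes the requirement $m\to\infty$ and gives the exact exponential rate of concentration.

For a mis-specified model, exponentially many replicates are allowed. If $y_n-y_o=O_p(n^{-1/2})$, then $\log m=nI_*+n^{2/3}+O(1)$ satisfies both (1) and the condition in (b).

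### 3.2 Asymptotic Exactness under Mis-specification

Let $\hat\theta_n$ minimise $s_n$, and put $s_n^*=s_n(\hat\theta_n)$.

**Theorem 2.** *Assume (A1)–(A3), that $\theta_*$ is interior to $\Theta$, and that $J=\nabla^2_\theta I(\theta_*,y_o)$ is positive definite. Suppose $s_n^*\to\infty$ in probability and, for some $\eta>0$, $\log m\le(1-\eta)s_n^*$ with high probability. Then, in probability,*
$$
\|\bar\Pi_n-\Pi_n\|\to0\qquad\text{and}\qquad\big\|\bar\Pi_n-N\big(\hat\theta_n,(nJ)^{-1}\big)\big\|\to0 .
$$

When $I_*>0$, the conditions on $s_n^*$ hold whenever $\limsup n^{-1}\log m<I_*$, and in particular for fixed $m$. By Theorem 1(c), the constant $I_*$ cannot be increased. The theorem also covers mis-specification which vanishes with $n$, provided $s_n^*$ diverges.

### 3.3 Asymptotic Exactness under Correct Specification

In a correct model $s_n^*$ is bounded in probability. Theorem 2 suggests making it diverge by adding a summary which fits badly and carries no information on $\theta$. This works without (A1)–(A3), under the following assumption.

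**(A4)** (Limit law) The summary $y_n$ has density $f_n(\cdot\mid\theta_o)$, with $\theta_o$ interior to $\Theta$. There are $b_n\to\infty$ and a continuous one-to-one map $\mu:\Theta\to\mathbb R^r$ with a derivative $D$ of rank $d$ at $\theta_o$. The densities $p_{n,\theta}$ of $b_n\{G-\mu(\theta)\}$, and each of their moments, are bounded uniformly in $n$ and $\theta$. There is a density $p$ such that $p_{n,\theta_n}\to p$ in $L^1$ whenever $\theta_n\to\theta_o$.

Run the method with the $(r+1)$-dimensional simulated summaries $(b_nG_i,\xi_i)$, where the $\xi_i$ are independent $N(0,1)$ variables. Declare the observed summary to be $(b_ny_n,\tau_n)$, for a non-random $\tau_n$. This does not change the exact posterior. Let $\bar\Pi_n^+$ be the corresponding version of $\bar\Pi_n$.

**Theorem 3.** *Assume (A4), fix $m\ge\max(r+2,k+2,9\nu_-+2)$, and let $\tau_n\to\infty$ at any rate. Then $\|\bar\Pi_n^+-\Pi_n\|\to0$ in probability. Under either posterior, the law of $t=b_n(\theta-\theta_o)$ is within total variation distance $o_p(1)$ of the density proportional to*
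$$
p(Z_o-Dt),\qquad Z_o=b_n\{y_n-\mu(\theta_o)\}.
$$

If $p$ is the $N(0,\Sigma)$ density, this limit is $N(J^{-1}D^T\Sigma^{-1}Z_o,J^{-1})$ with $J=D^T\Sigma^{-1}D$. Its centre converges in law to $N(0,J^{-1})$. Equal-tailed credible intervals for the components of $\theta$ therefore have asymptotically correct coverage.

The price is that the empirical likelihood is positive less often. The proof shows that at $\theta_o$ it is positive with conditional probability at least $e^{-\tau_n^2}$, with high probability over the data. This bound can be made to decay arbitrarily slowly.

## 4. Illustrative Examples

### 4.1 Sample means and quantiles

Let $G$ be the mean of $n$ independent vectors with law $P_\theta$. Suppose $P_\theta$ is continuous in total variation, and that the interior $U$ of its convex support does not depend on $\theta$. Let the cumulant generating function $\Lambda(\theta,\lambda)$ be continuous as a map into $(-\infty,\infty]$, and $C^2$ where finite. On each compact subset of $\{\Lambda<\infty\}$, suppose some power of the moduli of the tilted characteristic functions has bounded integral.

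Then (A1) and (A2) hold with $I(\theta,x)=\sup_\lambda\{\lambda\cdot x-\Lambda(\theta,\lambda)\}$, by the classical argument of Daniels (1954). The tilted family is regular, so $\nabla_\lambda\Lambda(\theta,\cdot)$ is a diffeomorphism onto $U$ (Barndorff-Nielsen, 1978, Chapters 8–9), and $I$ is $C^2$ by the implicit function theorem. After tilting to mean $x$, Fourier inversion and dominated convergence give the expansion. It is locally uniform because the tilted laws are continuous in total variation. Inversion without tilting gives $f_n\le Cn^{r/2}$.

The function $I$ is lower semicontinuous and at least $|x|/C-C$. It is infinite off $U$, since no hyperplane has positive mass. Its level sets are therefore compact. Chernoff's bound and a finite covering give the tail condition, and the moment bounds follow from finiteness of $\Lambda$ near $\lambda=0$.

Next let $G$ consist of the order statistics of integer ranks $np_1<\dots<np_r$, where $0<p_j<1$. Suppose the distribution function $F_\theta(x)$ is jointly $C^2$ and has a positive log-concave density. Stirling's formula applied to their joint density gives (A1), with
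$$
I(\theta,x)=\sum_{j=0}^r(p_{j+1}-p_j)\log\frac{p_{j+1}-p_j}{F_\theta(x_{j+1})-F_\theta(x_j)},
$$
where $p_0=0$, $p_{r+1}=1$, $x_0=-\infty$ and $x_{r+1}=\infty$. Convexity follows from log-concavity. The same formula, binomial tail bounds and the exponential tails of $F_\theta$ give (A2).

### 4.2 Variance of a normal distribution

Take the model $N(0,\theta)$ with $\Theta=[1,10]$, and use the first two raw moments as summaries. Then
$$
I(\theta,x)=\frac12\Big\{\frac{x_2}{\theta}-1-\log\frac{x_2-x_1^2}{\theta}\Big\}.
$$
Suppose the data are in fact $N(1,1)$. Then $y_o=(1,2)$, $\theta_*=2$ and $I_*=\frac12\log2$.

Thus $\bar\Pi_n$ is consistent if and only if $m\le2^{n/2+o(n)}$. For $m\le2^{(1/2-\eta)n}$ it merges with the exact posterior, which by sufficiency is the posterior given the full data. In contrast, the quadratic form in the synthetic likelihood converges to $1/\theta+(2-\theta)^2/(2\theta^2)$, which is minimised at $\theta=4$.

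Now let the model be correct, and let $G$ be the sample maximum divided by $a_n=\Phi^{-1}(1-1/n)$. Put $b_n=a_n^2$ and $\mu(\theta)=\sqrt\theta$. The densities $p_{n,\theta}$ are log-concave and converge to scaled Gumbel densities, so they are uniformly bounded with uniformly exponential tails. Hence (A4) holds, and $\bar\Pi_n^+$ recovers the non-normal shape of the exact posterior.

## 5. Discussion

Our assumptions describe the law of the simulated summary more closely than those of Chaudhuri et al. (2020), so the two sets of hypotheses are not nested. That additional information gives a sharp threshold and total variation limits, and lets us drop correct specification and the divergence of $m$.

Theorems 2 and 3 concern the target of the sampler and make no claim about its mixing. When $I_*>0$ and $m$ is fixed, feasible simulations are exponentially rare, which agrees with the slow mixing reported by Chaudhuri et al. (2020). In this regime the method acts like rejection ABC with a very small, automatically chosen acceptance region.

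Under mis-specification, the exact posterior itself need not have correct coverage. If $\sqrt n(y_n-y_o)\to N(0,V)$ in the setting of Theorem 2, the delta method gives $\sqrt n(\hat\theta_n-\theta_*)$ the limiting covariance $J^{-1}I_{\theta x}VI_{\theta x}^TJ^{-1}$, where $I_{\theta x}$ is the mixed derivative at $(\theta_*,y_o)$. A sandwich correction should aim at this matrix.

## Appendix

The constant $C$ may change from line to line. In Theorems 1 and 2, every subsequence has a further subsequence along which the hypotheses on $y_n$ hold almost surely. We may therefore condition on the data and treat $y_n$ as non-random.

### Preliminaries

For vectors $e_1,\dots,e_N$ with mean $\bar e$, satisfying $\lambda\cdot e_i\ge\delta>0$ for some $\lambda$, define
$$
\varphi(u)=\max\Big\{N\Big(\prod_i a_i\Big)^{1/N}:\ a_i\ge0,\ \sum_i a_ie_i=u\Big\},
$$
with value zero if there is no such representation. In particular $L=\varphi((1,y_n))$ when $e_i=(1,G_i)$.

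**Lemma 3.** *(i) Every representation has $\sum a_i\le\lambda\cdot u/\delta$. Hence $\varphi(u)>0$ implies $\varphi(u)\le\lambda\cdot u/\delta$ and $|u|\le\max_i|e_i|\,\lambda\cdot u/\delta$.*

*(ii) If $t\ge0$ and $u-t\bar e\in\operatorname{cone}(e_1,\dots,e_N)$, then $\varphi(u)\ge t$.*

*(iii) If $\psi$ is linear and all $\psi(e_i)>0$, then $\varphi(u)\le\psi(u)_+/\{\prod_i\psi(e_i)\}^{1/N}$.*

*(iv) For fixed $N$ and $u$, $\varphi(u)$ is continuous in $(e_i)$ at configurations which span the space.*

*Proof.* For (i), take inner products with $\lambda$. For (ii), there is a representation with all $a_i\ge t/N$. Part (iii) is the arithmetic–geometric mean inequality for the numbers $a_i\psi(e_i)$. In (iv), upper semicontinuity follows from (i) and compactness. If $\varphi(u)>0$, the optimal coefficients are positive. By the spanning property, a small change in them compensates for a small change in the $e_i$, which gives lower semicontinuity. $\square$

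We next separate one point from the others. Put $\beta=(m-1)/m$. Consider a target $y$, points $x_1,\dots,x_m$, a number $s>0$ and an invertible linear map $T$. Write
$$
x_1=y+Tu/s,\qquad e_i=T^{-1}(y-x_i)\quad(2\le i\le m),
$$
and suppose $\lambda\cdot e_i\ge\delta$. For positive weights set $a_i=sw_i/w_1$. The constraints become $\sum a_ie_i=u$ and $w_1=(1+\sum a_i/s)^{-1}$. Thus $L=0$ if $\lambda\cdot u<0$, and otherwise Lemma 3(i) gives
$$
L=m(m-1)^{-\beta}s^{-\beta}\varphi(u)^\beta\vartheta,\qquad\Big(1+\frac{\lambda\cdot u}{\delta s}\Big)^{-1}\le\vartheta\le1.\tag{2}
$$
If $\rho^\circ_{j,i}$ are the neighbour distances with $x_1$ removed, the definition of $W$ gives
$$
\frac{W(x_1,\dots,x_m)}{W(x_2,\dots,x_m)^\beta}=\frac{m}{(m-1)^\beta}\exp\Big[\frac rm\sum_j\nu_j\Big\{\log\rho_{j,1}+\sum_{i\ge2}\log\frac{\rho_{j,i}}{\rho^\circ_{j,i}}\Big\}\Big],\tag{3}
$$
where $\min(\rho^\circ_{j,i},\rho_{1,1})\le\rho_{j,i}\le\rho^\circ_{j,i}$.

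**Lemma 4.** *Let $Z_1,\dots,Z_N$ be i.i.d., with $N\ge\max(k+1,9\nu_-+1)$. Let their law range over a class with uniformly bounded densities and uniformly bounded moments of each order. Then $EW(Z_1,\dots,Z_N)^3$ is bounded uniformly over the class and over $N$. If $N\to\infty$ and the densities converge locally uniformly to the $N(0,\Sigma)$ density $\phi_\Sigma$, then $W\to C_0(\det\Sigma)^{1/2}$ in probability.*

*Proof.* Put $t_i=\min(\rho_{k,i},1)$. No point lies in $k+1$ of the open balls $B(Z_i,t_i/2)$. Otherwise the centre with the largest $\rho_{k,i}$ would have $k$ neighbours closer than $\rho_{k,i}$. Integrating $(1+|z|)^{-r-1}$ over these balls shows that the variables $U_i=Nt_i^r(1+|Z_i|)^{-r-1}$ satisfy $N^{-1}\sum U_i\le C$. With indices modulo $N$, we have $\rho_{k,i}\le\sum_{l=0}^k|Z_{i+l}|$. Hence
$$
\log^+(N\rho_{k,i}^r)\le\log(1+U_i)+C\sum_{l=0}^k\log(1+|Z_{i+l}|).\tag{4}
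$$
By Jensen's inequality, the average of the left side has bounded exponential moments of every order.

Let $\rho_i^<$ and $\rho_i^>$ be the distances from $Z_i$ to the nearest point of smaller and of larger index, with value $\infty$ if there is none. Then $\rho_{1,i}=\min(\rho_i^<,\rho_i^>)$. Given $Z_1,\dots,Z_{i-1}$, the probability that $N(\rho_i^<)^r\le x$ is at most $Cx$. Successive conditioning yields
$$
E\exp\Big[\frac{9\nu_-}N\sum_i\log^-\{N(\rho_i^<)^r\}\Big]\le\Big(1+\frac{9C\nu_-}{N-9\nu_-}\Big)^N\le C',
$$
and the same holds for $\rho_i^>$. Hölder's inequality with three equal exponents now bounds $EW^3$.

For the limit, put $\zeta_i=\sum_j\nu_j\log(N\rho_{j,i}^r)$. Its moments are bounded, by (4), $EU_i\le C$ and $P(N\rho_{1,i}^r\le x)\le Cx$. Condition on distinct values $Z_1=z_1$ and $Z_2=z_2$, and magnify the remaining sample by $N^{1/r}$ around each. The two point processes converge to independent Poisson processes of intensities $\phi_\Sigma(z_1)$ and $\phi_\Sigma(z_2)$.

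So $(\zeta_1,\zeta_2)$ converges to two independent copies of $\zeta-\log\phi_\Sigma(Z)$, where $Z\sim N(0,\Sigma)$ and the law of $\zeta$ depends only on $r$ and $\nu$. By exchangeability, the variance of $\log W$ tends to zero. Its mean tends to $\log C_0+\frac12\log\det\Sigma$. $\square$

We also need some consequences of (A1) and (A2). The map $\mu$ is $C^1$, by the implicit function theorem. On compact subsets of $\Theta\times U$,
$$
|x-\mu(\theta)|^2/C\le I(\theta,x)\le C|x-\mu(\theta)|^2,\qquad|\nabla_xI|\le CI^{1/2}.\tag{5}
$$
It follows from (5) and (A2) that Lemma 4 applies to $\sqrt n\{G-\mu(\theta)\}$, uniformly in $\theta$. In particular,
$$
E\{\ell_n(\theta);\mathcal E\}\le CP(\mathcal E)^{2/3}\quad\text{for every event }\mathcal E.\tag{6}
$$

Let $\theta_n\to\theta$ and $0<h_n\to h<\infty$, and put $X=\{G-\mu(\theta_n)\}/h_n$. Define
$$
Q_h(x)=h^{-2}I(\theta,\mu(\theta)+hx)\quad(h>0),\qquad Q_0(x)=\tfrac12x^T\Sigma(\theta)^{-1}x.
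$$
Uniformly on compact subsets of $\{Q_h<\infty\}$, the density of $X$ is
$$
g_n(x)=(nh_n^2)^{r/2}a(\theta,\mu(\theta)+hx)\,e^{-nh_n^2q_n(x)}\{1+o(1)\}.\tag{7}
$$
Here the convex functions $q_n(x)=h_n^{-2}I(\theta_n,\mu(\theta_n)+h_nx)$ converge to $Q_h$ together with two derivatives. If $nh_n^2\to\infty$, then for each $M$ there is a compact $K\subset\{Q_h<\infty\}$ with
$$
P(X\notin K)\le e^{-Mnh_n^2}\quad\text{for large }n.\tag{8}
$$
For $h>0$ this follows from (A2), and for $h=0$ from (A2) and (5).

Finally, suppose $m\to\infty$ and $nh_n^2=\log m$. Then, in probability and in the Hausdorff metric,
$$
\text{the convex hull of $m$ or $m-1$ independent copies of $X$ converges to }\{Q_h\le1\}.\tag{9}
$$
Indeed, by (7) and (8), the expected number of points in $\{Q_h\ge1+\eta\}$ tends to zero for each $\eta>0$. The expected number in any ball inside $\{Q_h<1\}$ tends to infinity.

### Proof of Lemma 1

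(a) Write $\mu=\mu(\theta)$, $S=\{x:I(\theta,x)<c\}$ and $z_t=(y_o-t\mu)/(1-t)$. With high probability, the hull of the $G_i$ contains any given compact subset of $S$, and lies within any given distance of $S$. For $c<\infty$ this follows from (9). For $c=\infty$, we have $S=U$, and each fixed ball in $U$ contains a simulation with high probability. Also $m^{-1}\sum|G_i-\mu|\to0$ in probability.

If $z_t\in S$, then $(y_n-t\bar G)/(1-t)$ lies in the hull with high probability, so $L\ge t$ by Lemma 3(ii).

If $t_c(\theta)<t<1$, then $z_t$ is outside the closure of $S$, since otherwise $z_{t'}\in S$ for all $t'<t$. Choose an affine $\psi$ with $\psi(z_t)\le0$ and $\inf_S\psi>0$. The $\psi(G_i)$ are bounded away from zero with high probability, so their geometric mean tends to $\psi(\mu)$. Since $\psi(y_o)\le t\psi(\mu)$, Lemma 3(iii) gives $L\le t+o_p(1)$.

Thus $L\to t_c(\theta)$ in probability, and Lemma 4 finishes the proof.

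(b) Put $\varrho=\{n(1+s)\}^{-1/2}$, which is at least $1/(Cn)$. By (5) and Taylor's theorem, $nI(\theta_n,x)\le s+O(1)$ when $|x-y_n|=O(\varrho)$. Choose $r+1$ unit balls such that every simplex with one vertex in each contains the unit ball at the origin. Scale them by $\varrho$ and translate them by $y_n$. Each then has probability at least $e^{-s}(1+s)^{-r/2}/C$.

The hull therefore contains $B(y_n,\varrho)$ with high probability. Since $|y_n-\bar G|\le C$ with high probability, Lemma 3(ii) gives $L\ge\varrho/C$. The hypothesis forces $m\to\infty$. Lemma 4, applied along convergent subsequences of $\theta_n$, then shows that the factor $W$ is bounded away from zero with high probability. $\square$

### Proof of Lemma 2

Use (7) with $h_n=(s/n)^{1/2}\to h=I(\theta,y_o)^{1/2}$. The simulations become $X_1,\dots,X_m$, the target becomes $v_n$, and $L$ is unchanged. We have $q_n(v_n)=1$. Put $\lambda_n=\nabla q_n(v_n)\to\lambda=\nabla Q_h(v)$. Convexity gives $\lambda_n\cdot v_n\ge1$ and
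$$
q_n(x)\ge1+\lambda_n\cdot(x-v_n).\tag{10}
$$

*Step 1: reduction to one outlying simulation.* Let $\delta=(1-\gamma)/5$ and $H=\{x:\lambda_n\cdot(x-v_n)>-\delta\}$. Take $K$ from (8) with exponent $3s$, enlarged so that $v$ is interior. By (7) and (10), $P(X\in H)\le e^{-(1-\delta)s+o(s)}$. Hence the event
$$
B=\{X_2,\dots,X_m\in K\setminus H\}
$$
has probability tending to one.

The event that two simulations lie in $H$, or that one lies outside $K$, has probability at most $e^{-8(1-\gamma)s/5+o(s)}$. By (6), it contributes at most
$$
e^{-16(1-\gamma)s/15+o(s)}\tag{11}
$$
to $\bar\ell_n(\theta_n)$. Feasibility requires at least one simulation in $H$. By exchangeability, $\bar\ell_n(\theta_n)$ therefore equals $mE\{\ell_n(\theta_n);B,X_1\in K\}$ up to the error (11).

*Step 2: integration over the outlier.* Put $\sigma=(s^{-1}\log m)^{1/2}$. Let $T$ fix $v_n$ and multiply the hyperplane $\lambda_n^\perp$ by $\sigma$. Then $\det T=\sigma^{r-1}$ and $\lambda_n\cdot Tu=\lambda_n\cdot u$. With $Y_i=X_i/\sigma$ and $A_n=\sigma T^{-1}$, the vectors in (2) are
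$$
e_i=v_n-A_nY_i,\qquad 2\le i\le m.
$$
On $B$ they satisfy $\lambda_n\cdot e_i\ge\delta$. Moreover $A_n\to A$, where $Av=\sqrt\gamma\,v$ and $A$ is the identity on $\lambda^\perp$.

Let $W^\circ=W(\sqrt sX_2,\dots,\sqrt sX_m)$. Substitute $X_1=v_n+Tu/s$ and use (2), (3) and the homogeneity of $W$. This gives
$$
mE\{\ell_n(\theta_n);B,X_1\in K\}=m\,g_n(v_n)\,\sigma^{r-1}s^{-r-\beta+r/(2m)}\int EF_n(u)\,du,\tag{12}
$$
where
$$
F_n(u)=1_B\,(W^\circ)^\beta\varphi(u)^\beta e^{-\lambda_n\cdot u}R_n(u).
$$
The factor $R_n(u)$ is the product of $m(m-1)^{-\beta}\vartheta$, the ratio $1_K(X_1)g_n(X_1)e^{\lambda_n\cdot u}/g_n(v_n)$, and the right side of (3) for the points $X_i$.

We claim that on $B\cap\{\varphi(u)>0\}$, $R_n(u)$ is bounded by a constant and, for fixed $u$, converges in probability to a positive constant. For the first factor this follows from (2). The second is bounded by (7) and (10), and tends to one by Taylor's theorem.

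For the third, all $\rho_{j,1}$ lie between $\delta/|\lambda_n|$ and the diameter of $K$. The ratios $\rho_{j,i}/\rho_{j,i}^\circ$ are thus bounded away from zero, and equal one unless $\rho^\circ_{k,i}>\delta/|\lambda_n|$. The expected proportion of such $i$ tends to zero, because $X_i\to0$ in probability. So the third factor tends to one if $m\to\infty$, and to $m(m-1)^{-\beta}|v|^{r/m}$ if $m$ is constant.

*Step 3: domination.* Put $M=1+\max_{i\ge2}|Y_i|$. By (5) and (7), $P(B,M>1+t)\le Cm^{1-t^2/C}$, so $M1_B$ has bounded moments of all orders. Since $|e_i|\le CM$, Lemma 3(i) gives
$$
F_n(u)\le C\,1_B(1+W^\circ)M^{r+1}(1+|u|)^{-r-1}.
$$
The random factor is bounded in $L^2$ by Lemma 4. It therefore suffices to find the limit in law of $(W^\circ,\varphi(u))$ for each fixed $u$.

*Step 4: constant $m$.* Here $\gamma=0$, and the $Y_i$ converge in law to independent $N(0,\Sigma(\theta)/\log m)$ vectors. The limits of the $e_i$ are independent and have densities on the hyperplane $v+\lambda^\perp$. Since $m-1\ge r$, they span $\mathbb R^r$ almost surely. By Lemma 3(iv), $(W^\circ,\varphi(u))$ converges in law. In the limit $W^\circ>0$, and by Lemma 3(ii), $\varphi>0$ on the interior of the cone generated by the $e_i$. Hence $\int EF_n\to\kappa\in(0,\infty)$.

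*Step 5: $m\to\infty$.* Now $W^\circ$ tends to a positive constant by Lemma 4, and $(m-1)^{-1}\sum|e_i-v|\to0$ in probability. By (9), the hull of the $e_i$ converges to
$$
S=v-A\{Q_{h\sqrt\gamma}\le1\}.
$$
Since $P(B)\to1$, we have $\lambda\cdot e\ge\delta$ on $S$, so $\Gamma=\operatorname{cone}(S)$ is closed. It has $v$ in its interior, because $S$ contains a neighbourhood of $v$ in $v+\lambda^\perp$. Define $\varphi_\infty(u)=\max\{t\ge0:u-tv\in\Gamma\}$ on $\Gamma$, and $\varphi_\infty=0$ elsewhere.

If $0\le t<\varphi_\infty(u)$, then $u-tv$ is interior to $\Gamma$. With high probability $u-t\bar e$ then lies in the cone generated by the $e_i$, and $\varphi(u)\ge t$.

If $t>\varphi_\infty(u)$, there is a linear $\psi$, non-negative on $\Gamma$, with $\psi(u)<t\psi(v)$. Adding a small multiple of $\lambda$ makes it positive on $S$. The geometric mean of the $\psi(e_i)$ then tends to $\psi(v)$, so Lemma 3(iii) gives $\varphi(u)\le t$ with high probability.

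Thus $\varphi(u)\to\varphi_\infty(u)$ in probability, and again $\int EF_n\to\kappa\in(0,\infty)$.

In both cases $\kappa$ depends only on the stated limits. The expression (12) is $e^{-(1-\gamma)s+o(s)}$, so (11) is negligible. Substituting $g_n(v_n)=(s/n)^{r/2}f_n(y_n\mid\theta_n)$ and the value of $\sigma$ completes the proof. $\square$

### Proof of Theorem 1

For (c), Lemma 1(a), (6) and dominated convergence give
$$
E\int\big|\ell_n(\theta)-C_0\{\det\Sigma(\theta)\}^{1/2}t_c(\theta)\big|\,\pi(\theta)d\theta\to0 .
$$
The limit has positive integral because $c>I_*$. This proves (c) for both posteriors. If (1) fails, (c) applies along a subsequence, which proves necessity in (a) and (b).

Now assume (1). Passing to subsequences, let $n^{-1}\log m\to c\le I_*$. Write $I(\theta)=I(\theta,y_o)$ and fix $\eta>0$. By (5), every sequence in $\{I\ge c+\eta\}$ has a subsequence satisfying the hypotheses of Lemma 2. Hence $n^{-1}\log\bar\ell_n(\theta)\to c-I(\theta)$ uniformly on this set. On its complement, (6) gives $\bar\ell_n(\theta)\le C\le Ce^{n\{c-I(\theta)+\eta\}}$.

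Any non-empty open $O$ contains a closed ball which avoids $\theta_*$ and on which $I$ is arbitrarily close to $\inf_OI$. On that ball $\min I>c$, so the uniform limit applies. Together these bounds give
$$
n^{-1}\log\int_O\bar\ell_n(\theta)\pi(\theta)d\theta\to c-\inf_OI.\tag{13}
$$
Subtracting the case $O=\Theta$ gives the limit for $\bar\Pi_n(O)$. The limit for $\Pi_n(O)$ follows directly from (A1). Since $\theta_*$ is the unique minimiser, $\bar\Pi_n$ is consistent.

For (b), the set $S_n=\Theta\cap B(\theta_*,1/n)$ has prior mass at least $n^{-d}/C$, and $|s_n(\theta)-s_n(\theta_*)|\le C$ on it. Lemma 1(b) gives $\sup_{\theta\in S_n}P\{\ell_n(\theta)<n^{-2}\}\to0$. By Fubini's theorem and Markov's inequality, $\int\ell_n\pi\ge n^{-d-2}/C$ with high probability. This does not use (1), and shows that $\hat\Pi_n$ is well defined. Under (1), the integral of $\ell_n\pi$ over $\{|\theta-\theta_*|>\epsilon\}$ has exponentially small expectation by (13). Markov's inequality gives consistency. $\square$

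### Proof of Theorem 2

We have $\hat\theta_n\to\theta_*$. For large $n$, positive definiteness of $J$ and uniqueness of the minimiser give $s_n(\theta)-s_n^*\ge n|\theta-\hat\theta_n|^2/C$ on $\Theta$. Also
$$
s_n(\hat\theta_n+t/\sqrt n)-s_n^*\to\tfrac12t^TJt .
$$
By (A1) and dominated convergence, $\|\Pi_n-N(\hat\theta_n,(nJ)^{-1})\|\to0$.

Pass to a subsequence along which $m$ is constant or diverges, $(\log m)/s_n^*\to\gamma<1$, and $(n/s_n^*)^{1/2}\{y_n-\mu(\hat\theta_n)\}\to v$. Define
$$
\mathcal R_n(\theta)=\frac{n^{r/2}(s_n^*)^\alpha}{m(\log m)^{(r-1)/2}}\cdot\frac{\bar\ell_n(\theta)}{f_n(y_n\mid\theta)}.
$$
Since $s_n(\theta)\ge s_n^*$, every sequence in $\Theta$ has a subsequence to which Lemma 2 applies. Since $\alpha>0$, it follows that $\sup_\Theta\mathcal R_n=O(1)$.

If $\theta_n=\hat\theta_n+O(n^{-1/2})$, then $s_n(\theta_n)=s_n^*+O(1)$ and $\mu(\theta_n)-\mu(\hat\theta_n)=O(n^{-1/2})$. As $s_n^*\to\infty$, all such sequences have the same limits $\theta_*$, $v$ and $\gamma$ in Lemma 2. So $\mathcal R_n\to\kappa>0$ uniformly on each ball $B(\hat\theta_n,Cn^{-1/2})$.

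These balls carry $\Pi_n$-mass arbitrarily close to one, and therefore $\int|\mathcal R_n-\kappa|\,d\Pi_n\to0$. Since $d\bar\Pi_n\propto\mathcal R_n\,d\Pi_n$, the theorem follows. $\square$

### Proof of Theorem 3

Write $\tau=\tau_n\ge1$. By translation invariance, the expected likelihood is proportional to $k_{n,\theta}(z)=E(LW)$ at $z=b_n\{y_n-\mu(\theta)\}$. Here $L$ and $W$ are computed in $\mathbb R^{r+1}$ from the points $(Z_i,\xi_i)$, with $Z_i\sim p_{n,\theta}$, and the target $(z,\tau)$. Put
$$
\omega_n=\tau^{-2r-1-2\beta+(r+1)/m}e^{-\tau^2/2}.
$$
We first show that for some $\kappa>0$, every $j$, and every $\theta_n\to\theta_o$,
$$
\sup_{n,\theta}\int(1+|z|)^j\,\frac{k_{n,\theta}(z)}{\omega_n}\,dz<\infty,\qquad\frac{k_{n,\theta_n}}{\omega_n}\to\kappa p\ \text{ in }L^1.\tag{14}
$$

Feasibility requires $\max_i\xi_i\ge\tau$ and $\max_i|Z_i|\ge|z|$. The event that two of the $\xi_i$ exceed $0.9\tau$ has probability at most $Ce^{-0.81\tau^2}$ and is independent of the $Z_i$. By Lemma 4 and Hölder's inequality, it contributes at most $C_je^{-0.54\tau^2}(1+|z|)^{-j}$ to $k_{n,\theta}(z)$, for every $j$. This is negligible in (14).

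The remaining contribution is $mE(LW;B)$, where $B=\{\xi_2,\dots,\xi_m\le0.9\tau\}$. Write $u=(u',u_0)\in\mathbb R^r\times\mathbb R$. Apply (2) with $s=\tau^2$, $Tu=(u',\tau u_0)$, $\lambda=(0,1)$ and $\delta=0.1$. Then
$$
(Z_1,\xi_1)=(z+u'/\tau^2,\ \tau+u_0/\tau),\qquad e_i=(z-Z_i,\ 1-\xi_i/\tau).
$$
Let $W^\circ$ be the statistic $W$ of the last $m-1$ points. Using (3) in dimension $r+1$, we get
$$
\frac{mE(LW;B)}{\omega_n}=\int F_{n,\theta}(z,u)\,p_{n,\theta}(z+u'/\tau^2)\,du,\qquad F_{n,\theta}(z,u)=E\{1_B(W^\circ)^\beta\varphi(u)^\beta R\}e^{-u_0}.\tag{15}
$$
Here $R$ is a positive constant times $\vartheta e^{-u_0^2/(2\tau^2)}\tau^{-(r+1)/m}$ times the right side of (3).

Put $M=1+\max_{i\ge2}|(Z_i,\xi_i)|$. On $B\cap\{\varphi(u)>0\}$ we have
$$
0.1\le\rho_{j,1}/\tau\le C(M+|z|+|u|),\qquad (20M)^{-1}\le\rho_{j,i}/\rho_{j,i}^\circ\le1.
$$
Hence $R\le C(M+|z|+|u|)^C$. For fixed $z$ and $u$, we have $\rho_{j,1}/\tau\to1$ in probability and $\rho_{j,i}=\rho^\circ_{j,i}$ with high probability, so $R$ tends to a positive constant.

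On the same event, Lemma 3(i) gives $\varphi(u)\le10u_0$ and $|u|\le C(M+|z|)u_0$. Therefore
$$
\varphi(u)^\beta Re^{-u_0}\le C(M+|z|)^C(1+|u|)^{-r-2}.\tag{16}
$$
Feasibility also gives $|z|\le|z+u'/\tau^2|+M$. Taking expectations and using Lemma 4,
$$
(1+|z|)^jF_{n,\theta}(z,u)\le C_j(1+|z+u'/\tau^2|)^{C_j}(1+|u|)^{-r-2}.
$$
Insert this in (15) and integrate first in $z$. This proves the first part of (14).

For $\theta_n\to\theta_o$, Lemma 3(iv) and (16) give
$$
F_{n,\theta_n}(z,u)\to F(z,u)=C_1E\{(W^\circ)^\beta\varphi(u)^\beta\}e^{-u_0},
$$
where $C_1>0$, and now $Z_i\sim p$ and $e_i=(z-Z_i,1)$. These vectors span $\mathbb R^{r+1}$ almost surely, because $m-1\ge r+1$. So $\kappa=\int F(z,u)du$ is positive and finite. The substitution $u'\mapsto u'+u_0z$ shows that $\kappa$ does not depend on $z$.

For each $u$, $p_{n,\theta_n}(\cdot+u'/\tau^2)\to p$ in $L^1$. Dominated convergence in (15), using (16), gives the second part of (14) on bounded sets of $z$. The first part extends it to $\mathbb R^r$.

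Now put $\theta=\theta_o+t/b_n$ and $\Delta_n(t)=b_n\{\mu(\theta)-\mu(\theta_o)\}$. By (A4), $\Delta_n(t)\to Dt$, and $|\Delta_n(t)|\ge|t|/C$ whenever $\theta\in\Theta$. Let $\tilde k_{n,\theta}$ be either $k_{n,\theta}/(\kappa\omega_n)$ or $p_{n,\theta}$. Reading the first term below as zero for $\theta\notin\Theta$, we have for each $R_0$
$$
\int\!\!\int_{|z|\le R_0}\big|\pi(\theta)\tilde k_{n,\theta}(z-\Delta_n(t))-\pi(\theta_o)p(z-Dt)\big|\,dz\,dt\to0 .
$$
Indeed, by (14) and (A4), the inner integral tends to zero for each $t$ and is at most $C(1+|t|)^{-d-1}$.

The variables $Z_o$ are tight and have uniformly bounded densities. Hence the same integral over $t$ alone, evaluated at $z=Z_o$, tends to zero in probability. By Fubini's theorem, $\int p(z-Dt)dt$ is positive and finite for $p$-almost every $z$. As the law of $Z_o$ converges to $p$ in total variation, this normaliser is bounded away from zero in probability. Normalising proves the theorem.

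Finally, (14) shows that $k_{n,\theta_o}(Z_o)/\omega_n$ is bounded away from zero in probability, while $k_{n,\theta_o}(Z_o)\le CP(L>0\mid y_n)^{2/3}$ by Lemma 4. Since $e^{-\tau^2}=o(\omega_n^{3/2})$, the bound stated after the theorem follows. $\square$
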